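# Iterate Averaging Reaches Test Errors That No Stable Schedule Can

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a well-chosen schedule can replace Iterate Averaging (IA) on a fixed training set. We work in the Gaussian process perturbation model of Granziol et al., in the limit of many parameters, and prove three results. (1) The last iterate of SGD has a test error floor. It holds for every stable schedule of learning rates, batches and weight decay, for any number of epochs, however non-convex the training loss. (2) IA with a constant large learning rate goes below this floor. For power-law kernels we find the optimal order of both errors, and the gap is polynomial. For the squared exponential kernel it is exponential. (3) The stability condition cannot be removed, because strongly overshooting steps can imitate averaging. The main tool is a representation of the limiting dynamics as a Markov chain running backwards in time, along which the discounted distance to the true minimiser is a supermartingale.

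## 1 Introduction

Stochastic Gradient Descent (SGD) with learning rate $\alpha_t$, weight decay $\gamma_t$ and batch loss $L_t$ updates the weights by

$$w_{t+1}=(1-\alpha_t\gamma_t)w_t-\alpha_t\nabla L_t(w_t).\tag{1}$$

There are two common ways to finish a run. One lowers the learning rate or raises the batch size, and returns the last iterate. The other keeps the learning rate high and returns $w_{\rm avg}=\frac1n\sum_{t=1}^n w_t$ [1, 2].

Granziol et al. [3] argue that the second way generalises better. They model the batch loss as a quadratic true loss plus a Gaussian process. They contend that the average reaches the true minimum, and that learning rate drops and larger batches do not let the last iterate do the same.

Their theorems concern a constant learning rate, so they leave the second half of this claim open. With independent gradient noise, that half is false for general schedules. If the Hessian is $\lambda I$, the choice $\alpha_t=1/(\lambda(t+1))$ makes the error of the last iterate proportional to the mean of all the noise vectors.

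Any real advantage of averaging in this model must therefore come from reusing the training set. Reuse is also what makes the question hard. The iterates depend on the perturbation that drives them, and with small steps the dynamics is that of a glass. A lower bound has to cover every way of cooling and reheating this glass.

## 2 Contributions

- We prove a lower bound on the test error of the last iterate that is uniform over all stable schedules of all lengths (Theorem 1). This is the main result. It needs neither convexity nor weak disorder.
- We show that some restriction on the step size is necessary (Theorem 2).
- We prove upper bounds for constant learning rates (Theorem 3). Together with Theorem 1, they give the best last-iterate error with its exact constant for large samples. They also give its exact order for long-range kernels in the glassy regime. In both regimes IA can be better by an arbitrarily large factor.

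**Related Work & Motivation:** With fresh noise, suitable schedules match averaging exactly or up to logarithms [4, 5], and the two are often treated as substitutes [6, 7].

Kong and Tao [8] show that large deterministic steps on a rough loss can act as noise. Averaging over a rough landscape helps in tensor PCA [9–11]. For the last iterate of that problem, [12] proves failure of Langevin dynamics at a fixed temperature from a Gibbs initialisation. These works do not bound the last iterate over all schedules, and we know of no such bound in the model of [3].

Our limiting equations are a discrete, minibatch version of the mean-field equations for a particle in a random potential [13, 14]. We derive them by the Gaussian conditioning method of [15, 16], which Benning and Döring [17] developed for isotropic random functions. For spherical spin glasses, the analogous equations and the positivity of their response function appear in [18, 19]. Rigorous long-time results there include high temperature [20] and the threshold energy at a fixed low temperature [21]. Our new ingredient is Lemma 7, which holds for every stable schedule and does not require solving the equations.

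## 3 Schedules: A Floor for Generalisation

### 3.1 A dependent model for a fixed training set

The true loss on $\mathbb R^P$ is

$$L_{\rm true}(w)=\tfrac12(w-w^*)^TH(w-w^*).$$

The eigenvalues of $H$ lie in $[\lambda_-,\lambda_+]$ with $\lambda_->0$, and their empirical law converges as $P\to\infty$. We take $w_0=0$ and $w^*\sim\mathcal N(0,V_0I)$ with $V_0>0$.

There are $N$ training samples, and sample $i$ has loss $L_{\rm true}+\eta_i$. The $\eta_i$ are independent centred Gaussian processes, independent of $w^*$, with

$$\operatorname{Cov}\big(\nabla\eta_i(w),\nabla\eta_i(w')\big)=\kappa(\Delta)I+\tfrac2P\kappa'(\Delta)(w-w')(w-w')^T,\qquad \Delta=\tfrac1P\|w-w'\|^2.\tag{2}$$

This is the gradient covariance of [3], with squared distance measured per parameter. We assume the Schoenberg form

$$\kappa(\Delta)=\int_{(0,\infty)}e^{-\omega\Delta}\,\nu(d\omega),$$

where $\nu\ne0$ is a finite measure with all moments finite. Such a kernel is valid in every dimension. It is positive, log-convex and decreasing to zero. Two examples are

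$$\kappa(\Delta)=\sigma^2e^{-\Delta/\ell^2}\qquad\text{and}\qquad\kappa(\Delta)=\sigma^2(1+\Delta/\ell^2)^{-b}.\tag{3}$$

A *schedule* consists of a length $n$, learning rates $\alpha_t>0$, weight decays $\gamma_t\ge0$ and non-empty batches $\mathcal B_t\subset\{1,\dots,N\}$. The loss $L_t$ in (1) is the mean loss over $\mathcal B_t$. Neither monotonicity nor any particular data order is required.

We fix the schedule and let $P\to\infty$. Lemma 5 shows that the following limits in probability exist and are deterministic, where $w$ is any iterate or fixed average of iterates:

$$\mathcal R(w)=\lim\tfrac1PL_{\rm true}(w),\qquad \mu_t=\lim\tfrac1P\operatorname{Tr}\big(\nabla^2L_t(w_t)-H\big).$$

Thus $\mathcal R$ is the excess test error per parameter, and $\mu_t$ is the mean curvature that the perturbation adds at the current iterate. A schedule is **stable** if

$$\alpha_t(\lambda_++\gamma_t+\mu_t)\le\tfrac12\qquad\text{for all }t<n.\tag{4}$$

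Only the *mean* curvature of the perturbation enters (4). The condition therefore follows, up to a constant factor, from the usual rule that the step be below the inverse Hessian norm. It also admits much larger steps, including those of Theorem 3. A sufficient condition that can be checked in advance is (4) with $\mu_t$ replaced by $2|\kappa'(0)|/(|\mathcal B_t|\lambda_-)$.

**Notation:** $\langle f(\lambda)\rangle$ is the mean of $f$ under the limiting spectral law, and $\chi=\lambda_+/\lambda_-$. Let $y_*$ be the positive solution of $N\lambda_+^2y=\kappa(y)$, and put

$$\Theta=\sup\{y:\ \Delta|\kappa'(\Delta)|\le\kappa(\Delta)\text{ for all }\Delta\le y\},\qquad \Phi(y)=\frac12\left\langle\frac{\lambda}{V_0^{-1}+N\lambda^2/\kappa(y)}\right\rangle.$$

For the first kernel in (3), $\Theta=\ell^2$. For the second with $b\le1$, $\Theta=\infty$.

### 3.2 The floor

**Theorem 1.** *Every stable schedule satisfies*

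$$\mathcal R(w_n)\ \ge\ 2^{-14}\lambda_-\min\{V_0,\Theta,y_*\}.\tag{5}$$

*Moreover, for all $0<\delta<\frac12$ and all finite $y$ with $0<y\le\Theta$,*

$$\mathcal R(w_n)\ \ge\ \min\Big\{(1-2\delta)^2\,\Phi(y),\ \ \tfrac1{16}\lambda_-\delta^{1+4\chi}\,y\Big\}.\tag{6}$$

Neither bound depends on the schedule or its length. Early stopping therefore cannot beat them. Nor can choosing among finitely many stable runs by their test error.

The reason for the floor is as follows. To cancel the perturbation, an estimator must combine gradients from points that are far apart. The last iterate is a positive combination of past gradients. We show that most of its weight lies on points not much further from $w^*$ than the iterate itself. An accurate last iterate is thus built from strongly correlated gradients, and this limits its accuracy.

The obstacle in the proof is that reusing data creates a force pulling the iterate towards its earlier positions. Such a force could perform averaging by itself. Lemma 7 shows that the correlation of the noise outweighs it at all scales below $\Theta$.

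### 3.3 A closer look at the stability condition

**Theorem 2.** *Let $H=I$, $N=1$ and $\kappa(\Delta)=\kappa_1(\Delta/\ell^2)$ with $\kappa_1(0)=1$. Fix $k\ge1$ and use no weight decay. Apply the pair of learning rates $(1+\ell^2,\ 1+\ell^{-2})$ a total of $k$ times, and finish with one step of size $k/(k+1)$. As $\ell\to\infty$, the error of the last iterate tends to*

$$\frac{V_0+k}{2(k+1)^2}.$$

*In the same limit, every stable schedule has error at least $V_0/(2+2V_0)-o(1)$.*

Each pair of steps throws the iterate far away and brings it back with one independent gradient. The final step averages these gradients. So Theorem 1 cannot hold for arbitrary positive steps.

## 4 Iterate Averaging Below the Floor

Split the data into $m$ batches of size $B=N/m$ and visit them cyclically. Use no weight decay and a constant learning rate $\alpha\le1/(4\lambda_+)$. Put

$$k_0=\Big\lfloor\frac1{\alpha\lambda_+}\Big\rfloor,\qquad D(j)=\frac{\alpha^2\kappa(0)}{100B}\min\{j,k_0\},\qquad \varepsilon=\sum_{j\ge1}(1-\alpha\lambda_-)^{(j-1)m}\,\frac{\kappa(D(jm)/2)}{\kappa(0)}.$$

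The number $\varepsilon$ is small when one epoch moves the iterate far enough to decorrelate the gradients.

**Theorem 3.** *If $\varepsilon\le1/(1600\chi)$, this schedule is stable for every length, and*

$$\limsup_{n\to\infty}\mathcal R(w_n)\le\frac{\alpha\kappa(0)}B,\qquad \limsup_{n\to\infty}\mathcal R(w_{\rm avg})\le\frac{\kappa(D(k_0))}{2N}\Big\langle\frac1\lambda\Big\rangle.$$

*Conversely, every convex combination of the iterates of any stable schedule has error at least $\Phi(2V_0+2\kappa(0)/\lambda_-^2)$.*

The bound on $w_{\rm avg}$ has the form proposed in Theorem 2 of [3]. Here we also account for the dependence of the iterates on the perturbation. Since $D(k_0)$ is of order $\alpha\kappa(0)/(B\lambda_+)$, raising $\alpha/B$ worsens the bound on the last iterate and improves the bound on the average.

Let $\mathcal R_{\rm last}$ be the infimum of $\mathcal R(w_n)$ over all stable schedules. Let $\mathcal R_{\rm avg}$ be the infimum when any convex combination of the iterates may be returned.

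**Corollary 3.1 (many samples).** *For every kernel,*

$$\lim_{N\to\infty}N\,\mathcal R_{\rm last}=\tfrac12\kappa(0)\langle\lambda^{-1}\rangle.$$

*Let $\bar y=\kappa(0)/(400\lambda_+^2)$. If $\kappa(\bar y/2)<\kappa(0)/(1600\chi)$, then*

$$\limsup_{N\to\infty}N\,\mathcal R_{\rm avg}\le\tfrac12\kappa(\bar y)\langle\lambda^{-1}\rangle.$$

The first limit is the classical asymptotic error of the empirical risk minimiser. No stable schedule improves on it. Averaging needs only a fraction $\kappa(\bar y)/\kappa(0)$ of the data to reach the same error.

**Corollary 3.2 (rough landscapes).** *Fix all other parameters and let $\ell\to0$ in (3). With positive constants independent of $\ell$:*

| Kernel | Best last iterate | Best average |
|---|---|---|
| Power law, $0<b<1$ | $\mathcal R_{\rm last}\asymp\ell^{2b/(1+b)}$ | $\mathcal R_{\rm avg}\asymp\ell^{2b}$ |
| Squared exponential | $c\ell^2\le\mathcal R_{\rm last}\le C\ell$ | $e^{-C/\ell^2}\le\mathcal R_{\rm avg}\le e^{-c/\ell^2}$ |

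*Full-batch descent with a constant learning rate attains all four upper bounds.*

In this regime the Hessian of the perturbation has size of order $1/\ell$, so the training loss is strongly non-convex. The exponent $2b/(1+b)$ agrees with the replica prediction for the global minimiser of such a landscape [22].

## 5 Conclusion

On a fixed training set, averaging and learning rate decay are not substitutes in the Gaussian process model. A stable last iterate can use a wide spread of past iterates only by being far from the true minimiser itself. An average has no such constraint. This proves, for all stable schedules, the separation between the two that was proposed in [3].

**Limitations:** The limit $P\to\infty$ is taken first, so we do not cover run lengths that grow with $P$. Momentum and adaptive preconditioning are not covered. For the squared exponential kernel in the rough regime we prove the separation, but the order of $\mathcal R_{\rm last}$ remains open between $\ell^2$ and $\ell$. We make no claim that trained networks follow this model.

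## A Derivations

### A.1 The high-dimensional limit

Let $\pi_t\in\mathbb R^N$ be the uniform probability vector on $\mathcal B_t$, and put $c_{ts}=\pi_t^T\pi_s\ge0$.

Take three independent objects: $\lambda$ drawn from the limiting spectral law, $x_0\sim\mathcal N(0,V_0)$, and a centred Gaussian sequence $(g_t)$. Define

$$x_{t+1}=x_t-\alpha_t\Big[\lambda x_t+\gamma_t(x_t-x_0)+\sum_{s<t}M_{ts}(x_t-x_s)-g_t\Big].\tag{7}$$

Unrolling this recursion gives

$$x_t=p_t(\lambda)x_0+\sum_{s<t}R_{ts}(\lambda)g_s,$$

where $p_t$ and $R_{ts}$ are polynomials. Set $R_{ts}=0$ for $s\ge t$. The system is closed, one step at a time, by

$$\Delta_{ts}=\mathbb E(x_t-x_s)^2,\qquad Q_{ts}:=\mathbb Eg_tg_s=c_{ts}\kappa(\Delta_{ts}),\qquad M_{ts}=2c_{ts}|\kappa'(\Delta_{ts})|\,\langle R_{ts}\rangle.\tag{8}$$

**Lemma 4.** *Let $z_0,\dots,z_t\in\mathbb R^d$ be distinct. The matrix with blocks*

$$c_{rs}\big[\kappa(\|z\|^2)I+2\kappa'(\|z\|^2)zz^T\big],\qquad z=z_r-z_s,$$

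*is positive definite. So is the scalar matrix $c_{rs}\kappa(\|z_r-z_s\|^2)$.*

*Proof.* The bracket equals $\int\xi\xi^Te^{i\xi^Tz}f(\xi)\,d\xi$, where $f>0$ is a mixture of Gaussian densities. Without the factors $c_{rs}$, the quadratic form at $(a_r)$ is therefore

$$\int\Big|\sum_r(a_r^T\xi)e^{i\xi^Tz_r}\Big|^2f(\xi)\,d\xi.$$

For distinct points this vanishes only if every $a_r=0$. Since $(c_{rs})$ is positive semidefinite with positive diagonal, the Schur product theorem gives the first claim. For the second, embed the points in $\mathbb R^{d+1}$ and restrict to the new coordinate. ∎

If $x_0,\dots,x_t$ are distinct in $L^2$, then $(Q_{rs})_{r,s\le t}$ is positive definite. So $g_t$ has a component independent of the past, and $x_{t+1}$ differs from all earlier $x_s$. By induction, (7)–(8) is well defined and $Q$ is positive definite.

**Lemma 5.** *Fix any schedule and put $X_t=w_t-w^*$. In probability as $P\to\infty$,*

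$$\tfrac1PX_s^TH^jX_t\to\mathbb E[\lambda^jx_sx_t]\qquad(j=0,1).$$

*The limit $\mu_t$ exists and equals $\sum_{s<t}M_{ts}$.*

*Proof.* Let $G_t$ be minus the mean of $\nabla\eta_i(w_t)$ over $\mathcal B_t$. Then

$$X_{t+1}=X_t-\alpha_t[HX_t+\gamma_t(X_t-X_0)-G_t].$$

Let $K_{rs}$ be $c_{rs}$ times the matrix (2) at $(w_r,w_s)$. A subscript $<$ denotes indices below $t$.

Each query point is determined by earlier observations, so the usual Gaussian conditioning formula applies. Given $X_0$ and $G_<$, the vector $G_t$ is Gaussian with mean $K_{t,<}K_<^{-1}G_<$ and covariance $\Sigma_t=K_{tt}-K_{t,<}K_<^{-1}K_{<,t}$. By induction and Lemma 4, the points are almost surely distinct and these matrices are invertible. Hence

$$G_t=K_{t,<}K_<^{-1}G_<+\Sigma_t^{1/2}Z_t,$$

where the $Z_t$ are independent standard Gaussian vectors, independent of $X_0$.

Let $Q=TT^T$ be the Cholesky factorisation, and put

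$$\hat g_t=\sum_{s\le t}T_{ts}Z_s,\qquad \hat X_t=p_t(H)X_0+\sum_{s<t}R_{ts}(H)\hat g_s.$$

By the law of large numbers, normalised inner products of these vectors converge to the corresponding moments of (7). Write $\approx$ when two vectors differ by $o(\sqrt P)$ in probability. We prove by induction that

$$G_t\approx\hat g_t-\sum_{s<t}M_{ts}(\hat X_t-\hat X_s).\tag{9}$$

Assume (9) before time $t$. Then $X_r\approx\hat X_r$ for all $r\le t$.

Let $E$ be the span of the differences $X_r-X_s$ with $r,s\le t$. Each $K_{rs}$ preserves $E$ and $E^\perp$. On $E^\perp$ it is a scalar converging to $Q_{rs}$. On $E$, the full matrix is that of Lemma 4 for the points $X_r/\sqrt P$, in dimension at most $t$. Their mutual distances have positive limits. By continuity and compactness, the eigenvalues of $(K_{rs})_{r,s\le t}$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one.

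Put $u_s=\sum_{r<t}(Q_<^{-1})_{sr}\hat g_r$ for $s<t$. Then $P^{-1}X_r^Tu_s\to\langle R_{rs}\rangle$ for $r\le t$. Using (2), $R_{ss}=0$ and $\kappa'<0$, we get

$$\sum_{s<t}K_{rs}u_s\approx\sum_{s<t}Q_{rs}u_s-\sum_{s<r}M_{rs}(\hat X_r-\hat X_s),\qquad r\le t.$$

For $r<t$ the right side is $\approx G_r$, so $K_<^{-1}G_<\approx u$. For $r=t$, the display now identifies the conditional mean of $G_t$ as

$$\sum_{s<t}T_{ts}Z_s-\sum_{s<t}M_{ts}(\hat X_t-\hat X_s).$$

Finally, $\Sigma_t$ is bounded on $E$, and on $E^\perp$ it is a scalar converging to $T_{tt}^2$. The space $E$ has bounded dimension and is independent of $Z_t$. So $\Sigma_t^{1/2}Z_t\approx T_{tt}Z_t$. This proves (9) and the first claim.

For the curvature, apply the matrix (2) to a fixed vector $a$. The divergence of the result in $w$ is

$$\tfrac2P\big[(P+2)\kappa'(\Delta)+2\Delta\kappa''(\Delta)\big](w-w')^Ta.$$

Together with $K_<^{-1}G_<\approx u$, this shows that the conditional mean of $P^{-1}\operatorname{Tr}(\nabla^2L_t(w_t)-H)$ tends to $\sum_sM_{ts}$. Its conditional variance is at most the variance at a fixed point, which is $2c_{tt}(P+2)|\kappa'(0)|/P^2\to0$. ∎

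Write $V_t=\mathbb Ex_t^2$. For every $\lambda\in[\lambda_-,\lambda_+]$, put

$$V_t(\lambda)=p_t(\lambda)^2V_0+\sum_{s,s'}R_{ts}(\lambda)R_{ts'}(\lambda)Q_{ss'}.\tag{10}$$

Then $V_t=\langle V_t(\lambda)\rangle$, and $\mathcal R(w_t)=\frac12\langle\lambda V_t(\lambda)\rangle\ge\frac12\lambda_-V_t$.

### A.2 The backward chain

Fix $\lambda\in[\lambda_-,\lambda_+]$ and put $a_t(\lambda)=1-\alpha_t(\lambda+\gamma_t+\mu_t)$. Consider a chain on $\{0,1,2,\dots\}$ that stops at $0$. From state $t+1$ it takes a step, which we give the *label* $t$, with the following outcomes.

| Outcome | Probability |
|---|---|
| Move to $t$ | $a_t(\lambda)$ |
| Jump to $s<t$ | $\alpha_tM_{ts}$ |
| Reset to $0$ | $\alpha_t\gamma_t$ |
| Be killed | $\alpha_t\lambda$ |

**Lemma 6.** *For a stable schedule these are probabilities, and $a_t(\lambda)\ge\frac12$. For the chain started at $n$,*

$$R_{ns}(\lambda)=\alpha_s\Pr(\text{label }s\text{ occurs}),\qquad p_n(\lambda)=\Pr(\text{it ends at }0),\qquad p_n+\lambda\sum_sR_{ns}=1.$$

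*The functions $p_n$ and $R_{ns}$ are non-negative and non-increasing in $\lambda$.*

*Proof.* Equation (7) reads

$$x_{t+1}=a_tx_t+\alpha_t\sum_{s<t}M_{ts}x_s+\alpha_t\gamma_tx_0+\alpha_tg_t.\tag{11}$$

If $R_{t\cdot}\ge0$, then $M_{t\cdot}\ge0$ by (8), and (4) gives $a_t\ge\frac12$. Hence $R_{t+1,\cdot}\ge0$, and positivity follows by induction.

The coefficients in (11) obey the first-step equations of the chain, which gives the first two identities. The third holds because $\lambda R_{ns}$ is the probability of being killed at label $s$. Each coefficient is a sum of products of non-negative weights. Among these only $a_t$ depends on $\lambda$, and it is decreasing. ∎

Lemma 6 and $c_{ts}\le1/|\mathcal B_t|$ give

$$\mu_t\le\frac{2|\kappa'(0)|}{|\mathcal B_t|\lambda_-}$$

whenever the earlier steps are stable. This justifies the sufficient condition stated after (4).

Since $Q_{ts}\ge0$, the variables $x_t$ and $g_s$ all have non-negative covariances given $\lambda$. In particular,

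$$\Delta_{ts}\le V_t+V_s,\qquad V_{t+1}\ge V_t/4,\tag{12}$$

where the second inequality uses (11) and $a_t\ge\frac12$.

### A.3 Proof of Theorem 1

Fix a finite $y\le\Theta$, and put

$$Y=y/8,\qquad \hat V_t=\min\{V_t,Y\},\qquad \tau_t=\alpha_t(\lambda_++\gamma_t)\le\tfrac12.$$

**Lemma 7.** *For a stable schedule and every $\lambda\in[\lambda_-,\lambda_+]$,*

$$\hat V_{t+1}\ \ge\ e^{-4\tau_t}\Big[a_t(\lambda)\hat V_t+\alpha_t\sum_{s<t}M_{ts}\hat V_s\Big].$$

*Proof.* The right side is at most $Y$, so we may assume $V_{t+1}<Y$. Then $V_t<4Y$ by (12).

Let $\rho=\kappa/|\kappa'|$. By log-convexity $\rho$ is non-decreasing, so $\rho(\Delta)\ge\min\{\Delta,\Theta\}$ for all $\Delta$. By (8), the noise and the memory term are linked through

$$\mathbb E[x_tg_t]=\sum_{s<t}\langle R_{ts}\rangle c_{ts}\kappa(\Delta_{ts})=\tfrac12\sum_{s<t}M_{ts}\,\rho(\Delta_{ts}).$$

We claim that, for every $s<t$,

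$$2\mathbb E[x_tx_s]+\rho(\Delta_{ts})\ \ge\ V_t+\hat V_s.\tag{13}$$

If $\Delta_{ts}\le\Theta$, the left side is at least $2\mathbb E[x_tx_s]+\Delta_{ts}=V_t+V_s$. Otherwise it is at least $\Theta\ge8Y\ge V_t+Y$. This proves (13).

Write $a=a_t(\lambda_+)$ and $\vartheta=1-\tau_t=a+\alpha_t\mu_t$. Multiply (11) by $2x_t$, take expectations, and drop the non-negative term in $x_0$. By (13),

$$2\mathbb E[x_tx_{t+1}]\ \ge\ 2aV_t+\alpha_t\sum_sM_{ts}(V_t+\hat V_s)\ =\ (a+\vartheta)V_t+\alpha_t\sum_sM_{ts}\hat V_s.$$

Since $\mathbb E(x_{t+1}-\vartheta x_t)^2\ge0$,

$$V_{t+1}\ \ge\ 2\vartheta\,\mathbb E[x_tx_{t+1}]-\vartheta^2V_t\ \ge\ \vartheta\Big[aV_t+\alpha_t\sum_sM_{ts}\hat V_s\Big].$$

Finally, $\vartheta\ge e^{-2\tau_t}$ because $\tau_t\le\frac12$. Also $a_t(\lambda)\le a+\tau_t\le ae^{2\tau_t}$ because $a\ge\frac12$. ∎

*Proof of Theorem 1.* Start the chain at $n$, and call it *active* until it is killed or reset. Let $S$ be its current state, and let $U$ be the sum of $\tau_s$ over the labels used so far.

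The following two processes are non-negative supermartingales:

$$e^{-4U}\hat V_S\mathbf 1_{\rm active}\qquad\text{and}\qquad e^{U\lambda/\lambda_+}\mathbf 1_{\rm active}.$$

The first is one by Lemma 7. The second is one because a step labelled $s$ ends activity with probability $\alpha_s(\lambda+\gamma_s)\ge\tau_s\lambda/\lambda_+$.

Fix $u>0$ and apply the maximal inequality to each.

- The chain is ever active with $U>u$ with probability at most $e^{-u\lambda/\lambda_+}$.
- It is ever active with $U\le u$ and $V_S\ge Y$ with probability at most $e^{4u}V_n/Y$.

Outside these two events, the chain either ends at $0$ or is killed at a label $s$ with $V_{s+1}<Y$. By (12), such a label lies in $\mathcal A=\{s:V_s<4Y\}$. Therefore

$$p_n+\lambda\sum_{s\in\mathcal A}R_{ns}\ \ge\ 1-e^{-u\lambda/\lambda_+}-e^{4u}V_n/Y.\tag{14}$$

For $s,s'\in\mathcal A$, (12) gives $\Delta_{ss'}\le8Y=y$. All terms of (10) are non-negative, so

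$$V_n(\lambda)\ \ge\ p_n^2V_0+\kappa(y)\Big\|\sum_{s\in\mathcal A}R_{ns}\pi_s\Big\|^2\ \ge\ p_n^2V_0+\frac{\kappa(y)}N\Big(\sum_{s\in\mathcal A}R_{ns}\Big)^2.$$

By Cauchy–Schwarz,

$$V_n(\lambda)\ \ge\ \frac{\big(p_n+\lambda\sum_{s\in\mathcal A}R_{ns}\big)^2}{V_0^{-1}+N\lambda^2/\kappa(y)}.\tag{15}$$

To prove (6), take $u=\chi\log(1/\delta)$. If $V_n\ge\delta^{1+4\chi}Y$, the second term in (6) is a lower bound. Otherwise the right side of (14) is at least $1-2\delta$ for every $\lambda$, and (15) gives the first term.

To prove (5), take $y=\min\{\Theta,y_*\}$, $\lambda=\lambda_+$ and $u=\log4$. Either $V_n\ge Y/1024=2^{-13}y$, or the right side of (14) is at least $\frac12$. In the second case, use $\kappa(y)\ge N\lambda_+^2y_*$, the monotonicity in Lemma 6, and (15):

$$V_n\ \ge\ V_n(\lambda_+)\ \ge\ \tfrac14\big(V_0^{-1}+y_*^{-1}\big)^{-1}\ \ge\ \tfrac18\min\{V_0,y_*\}.$$

Multiplying by $\lambda_-/2$ gives (5) in both cases. ∎

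### A.4 Proof of Theorem 2

We use the following consequence of convexity, here and in A.5:

$$|\kappa'(\Delta)|\le2\kappa(\Delta/2)/\Delta.\tag{16}$$

Put $A=\ell^2$. Regard each $x_t$ as its vector of coefficients in $x_0,g_0,g_1,\dots$. We show by induction that, as $\ell\to\infty$,

$$x_{2j}\to x_0+\sum_{i<j}(g_{2i+1}-g_{2i}),\qquad A^{-1}x_{2j+1}-(g_{2j}-x_{2j})\to0.\tag{17}$$

Suppose (17) holds up to time $t$. Iterates with even index are at bounded mutual distances. So the even-indexed $g_s$ become equal in $L^2$ to a single unit Gaussian $e$.

An iterate with odd index is at squared distance of order $A^2\gg\ell^2$ from every other iterate. Indeed, the limits $(j+1)e-x_0-\sum_{i<j}g_{2i+1}$ are non-zero and distinct. So each odd-indexed $g_s$ becomes independent of the other noise variables.

Every memory term $M_{ts}(x_t-x_s)$ tends to zero. If $s$ and $t$ are both even, then $|\kappa'|=O(\ell^{-2})$ and the other factors are bounded. Otherwise $|\kappa'(\Delta_{ts})|=o(A^{-2})$ by (16), while $R_{ts}$ and $x_t-x_s$ are $O(A)$. Substituting the next learning rate into (7) now gives (17) at time $t+1$.

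The final step gives

$$x_{2k+1}=\frac{x_{2k}+kg_{2k}}{k+1}+o(1)=\frac{x_0+\sum_{i<k}g_{2i+1}}{k+1}+o(1)\quad\text{in }L^2.$$

Its second moment tends to $(V_0+k)/(k+1)^2$. For the statement on stable schedules, apply (6) with $y=\ell$, let $\ell\to\infty$, and then let $\delta\to0$. ∎

### A.5 Proof of Theorem 3

Put $v=\alpha^2\kappa(0)/B$ and $q=1-\alpha\lambda_-$. Here $c_{ts}=1/B$ if $t\equiv s\pmod m$, and $c_{ts}=0$ otherwise.

Say that a jump from $t+1$ to $s$ *skips* $t-s$. Every skip is a multiple of $m$, so successive labels decrease by exactly one modulo $m$.

Fix $r$, and consider the labels $s<r$ with $s\equiv r$. The $j$-th of them is at most $r-jm$. It occurs with probability at most $q^{(j-1)m}$. Hence, for any non-increasing $f\ge0$ and as long as the chain is defined,

$$\sum_{s<r,\ s\equiv r}R_{ts}f(r-s)\le\alpha\sum_{j\ge1}q^{(j-1)m}f(jm).\tag{18}$$

**Step 1: the iterates stay apart.** We prove by induction that all steps are stable and that $\Delta_{rs}\ge D(r-s)$ for $s<r$.

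Assume stability before step $t$, and the distance bound for $r\le t$. For all $r,t'\le t$, (16) and (18) give

$$\sum_{s<r}R_{t's}Q_{rs}\le\frac{\varepsilon v}\alpha,\qquad \alpha\sum_{s<r}M_{rs}\min\{r-s,k_0\}\le400\varepsilon\le\frac14.\tag{19}$$

In particular $\alpha\mu_t\le\frac14$, so step $t$ is stable.

Fix $s\le t$. Let $k=\min\{t+1-s,k_0\}$, let $W=\{t+1-k,\dots,t\}$, and let $h=\sum_{r\in W}g_r$. Run the chain from $t+1$ for $\lceil k/2\rceil-1$ steps.

- It is killed with probability at most $k\alpha\lambda_+/2\le\frac12$.
- Its total skip exceeds $k/2$ with probability at most $\frac14$. This follows from (19) and Markov's inequality, applied to the skips truncated at $k_0$.

If neither happens, its first $\lceil k/2\rceil$ labels lie in $W$. Thus $\sum_{r\in W}R_{t+1,r}\ge\alpha k/8$, and

$$\mathbb E[x_{t+1}h]\ge\frac{kv}{8\alpha},\qquad \mathbb E[x_sh]\le\frac{k\varepsilon v}\alpha,\qquad \mathbb Eh^2\le\frac{kv}{\alpha^2}(1+8\varepsilon).$$

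The second bound follows from (19). The third uses the induction hypothesis and $q^{k_0}\ge\frac14$. By Cauchy–Schwarz,

$$\Delta_{t+1,s}\ \ge\ kv\,\frac{(1/8-\varepsilon)^2}{1+8\varepsilon}\ \ge\ \frac{kv}{100}=D(t+1-s).$$

This closes the induction.

**Step 2: the chain forgets.** Let $\theta(j)$ be the supremum, over $t$ and $\lambda$, of the probability that the chain started at $t$ visits a state at most $t-j$. This function is non-increasing.

For $j\ge k_0$, the strong Markov property and the counting behind (18) give

$$\sum_{s\le r-j,\ s\equiv r}R_{rs}\le\alpha\,\theta(j-1)\sum_{i\ge1}q^{(i-1)m}.$$

By (16) and Step 1, a single step therefore skips at least $j$ with probability at most $400\varepsilon\,\theta(j-1)/k_0$.

The expected number of steps is at most $1/(\alpha\lambda_-)\le2\chi k_0$. Without such a skip, the chain must survive $i$ steps to descend by $ij$. Hence

$$\theta(ij)\le q^i+800\chi\varepsilon\,\theta(j-1)\le q^i+\tfrac12\theta(j-1).$$

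Letting $i\to\infty$ and then $j\to\infty$ shows that $\theta(j)\to0$.

**Step 3: the last iterate.** We have $R_{ts}\le\alpha$, $\sum_sR_{ts}\le1/\lambda$ and $p_t\le\theta(t)$. So (10) and (19) give

$$V_t(\lambda)\le\theta(t)^2V_0+\frac{(1+2\varepsilon)v}{\alpha\lambda}.$$

It follows that $\limsup_t\mathcal R(w_t)\le v/\alpha=\alpha\kappa(0)/B$.

**Step 4: the average.** Let $\bar p$ and $\bar R_s$ be the means of $p_t$ and $R_{ts}$ over $t=1,\dots,n$. Formula (10) holds for the average with these coefficients.

By Step 2, $\bar p\to0$ and $\max_s\bar R_s\le\frac\alpha n\sum_{j<n}\theta(j)\to0$, uniformly in $\lambda$. So pairs with $|s-s'|<k_0$ contribute $o(1)$. All other pairs have $\Delta_{ss'}\ge D(k_0)$.

The $i$-th label of the chain started at $t$ is congruent to $t-i$. It occurs with probability at most $(1-\alpha\lambda)^{i-1}$. So each residue class has $\bar R$-mass at most $(m^{-1}+n^{-1})/\lambda$. Summing over the $m$ classes, the second moment given $\lambda$ is at most

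$$\frac{\kappa(D(k_0))}{Bm\lambda^2}+o(1).$$

Since $Bm=N$, this is the stated bound.

**Step 5: the converse.** For any stable schedule, (10) gives $V_t\le V_0+\kappa(0)/\lambda_-^2$. By (12), every $\Delta_{ss'}$ is at most $y=2V_0+2\kappa(0)/\lambda_-^2$.

A convex combination of iterates has non-negative coefficients with $\bar p+\lambda\sum_s\bar R_s=1$. The derivation of (15) applies to it, with $\mathcal A$ the set of all labels and numerator $1$. Its error is therefore at least $\Phi(y)$. ∎

### A.6 Proofs of the corollaries

*Corollary 3.1.* Apply (6) with $y=N^{-1/2}$, let $N\to\infty$, and then let $\delta\to0$. This gives the lower bound on $N\mathcal R_{\rm last}$.

For the upper bound, use full batches, no weight decay and $\alpha=1/(4\lambda_+)$. By A.2, $\sup_t\mu_t=O(1/N)$, so the schedule is stable for large $N$. Equation (11) gives $p_{t+1}\le(1-\alpha\lambda_-)p_t+\alpha\mu_t$, and hence $\limsup_tp_t=O(1/N)$. By (10),

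$$\limsup_tV_t(\lambda)\le\frac{\kappa(0)}{N\lambda^2}+O(N^{-2}).$$

For the average, apply Theorem 3 with $B=1$ and $\alpha=1/(4\lambda_+)$. Then $k_0=4$, $D(k_0)=\bar y$, and $\varepsilon\to\kappa(\bar y/2)/\kappa(0)$ as $N\to\infty$. ∎

*Corollary 3.2.* For the power law, $\Theta=\infty$ and $y_*\asymp\ell^{2b/(1+b)}$. For the squared exponential kernel, $\Theta=\ell^2\le y_*$ when $\ell$ is small. So (5) gives both lower bounds on $\mathcal R_{\rm last}$. The converse in Theorem 3 gives both lower bounds on $\mathcal R_{\rm avg}$.

For the upper bounds, take $m=1$, so that $k_0\asymp1/\alpha$ and $D(k_0)\asymp\alpha$. Splitting the sum defining $\varepsilon$ at $j=k_0$ gives

$$\varepsilon\le C\alpha^{-1-b}\ell^{2b}\quad\text{(power law)},$$

$$\varepsilon\le\sum_{j\ge1}e^{-cj\alpha^2/\ell^2}+C\alpha^{-1}e^{-c\alpha/\ell^2}\quad\text{(squared exponential)}.$$

For a large constant $A$ and small $\ell$, Theorem 3 therefore applies with $\alpha=A\ell^{2b/(1+b)}$ and $\alpha=A\ell$ respectively. This bounds $\mathcal R_{\rm last}$. It also applies with $\alpha=1/(4\lambda_+)$, which bounds $\mathcal R_{\rm avg}$. ∎
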